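# Polynomial-Time Inversion of Sorted Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a cloud of $n$ points in $\mathbb R^d$ from its sorted projections on independent Gaussian directions. These lists are the input to the sliced Wasserstein distance and form a standard permutation-invariant embedding. They are known to determine the cloud stably, but efficient noise-tolerant decoders have required non-degeneracy assumptions such as linear independence of the points. We give a polynomial-time decoder for arbitrary clouds. With $d\,n^{O(1)}$ directions and with high probability, it recovers every cloud in the unit ball, with multiplicities, to accuracy $\varepsilon$ in time $\mathrm{poly}(n,d)\log(2/\varepsilon)$. It amplifies adversarial errors by a factor $n^{O(1)}$. Its main routine needs only one value per direction, so it also learns mixtures of $n$ linear regressions with Gaussian covariates in polynomial time, without rank or separation assumptions. The best bound known to us for that problem was quasi-polynomial. Under Gaussian noise of level $\sigma$, the components are located to within $O(\sigma)$, and we show that polynomially many samples from the mixture cannot give a smaller order.

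## 1 INTRODUCTION

Learning systems often handle unordered collections of vectors, such as samples from a generative model, node features of a graph, or points on a surface. A common way to represent such a collection is to project it on random directions and sort each projection. Comparing the sorted lists gives the sliced Wasserstein distance (Rabin et al., 2011). Concatenating them gives a permutation-invariant embedding (Balan et al., 2025). The associated inverse problem is to recover $x_1,\dots,x_n\in\mathbb R^d$ from

$$
\big(w_\ell,\ \operatorname{sort}(\langle w_\ell,x_1\rangle,\dots,\langle w_\ell,x_n\rangle)\big),\qquad \ell=1,\dots,L .
$$

Andoni et al. (2017) call this problem *correspondence retrieval*. It contains real phase retrieval as the case $n=2$, $x_2=-x_1$.

There is enough information to solve it: polynomially many Gaussian directions give a bi-Lipschitz embedding with polynomial distortion (Dym et al., 2025). The obstacle is computational. Sorting erases the correspondence between the lists, and trying all correspondences on $d$ directions produces $n^d$ candidate points.

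Two kinds of efficient decoders are available. *Lattice methods* need very few directions, but require essentially exact data. *Low-order moment methods* tolerate noise, but require non-degenerate points. For instance, the moment method of Andoni et al. (2017) assumes linear independence, which forces $n\le d$. To our knowledge, it has remained open whether arbitrary clouds can be recovered stably in time polynomial in both $n$ and $d$.

In this paper, we show that they can. One draw of $d\,n^{O(1)}$ directions serves all clouds and all accuracies, and the errors may be adversarial. The main routine never uses the fact that several values share a direction. It therefore also gives a polynomial-time algorithm for mixtures of linear regressions.

The main technical step concerns the residuals around a current guess. We add an artificial Gaussian coordinate and keep only the sign of each residual. This gives access to all even moments of a *positive* measure on a sphere, with an accuracy that depends neither on the current scale nor on how far away the other points are. We compress the moment of order $O(\log n)$, extract from it an improved guess for every nearby point, and repeat at half the scale. The exponents in our bounds are very large, so the result concerns polynomial-time solvability and not practical performance.

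Section 2 states the problem and Section 3 discusses earlier work. Section 4 describes the decoder, Section 5 gives its guarantees, and Section 6 lists remaining questions. The proofs are in the Supplementary Material.

## 2 BACKGROUND

We first define the embedding, and then two observation models that we analyze together. Throughout, $n\ge2$, logarithms are natural unless a base is shown, and $C$ denotes a sufficiently large universal constant whose value may change.

### 2.1 Problem setup

A *cloud* is a multiset $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$. We assume that $n$ and a bound $R\ge\max_j\|x_j\|$ are known. Clouds are compared in the bottleneck distance

$$
\mathrm W_\infty(X,X')=\min_{\pi\in S_n}\max_j\|x_j-x'_{\pi(j)}\| ,
$$

which dominates every Wasserstein distance between their empirical measures. The directions $W=(w_1,\dots,w_L)$ are i.i.d. $\mathcal N(0,I_d)$.

**Definition 1 (Sorting embedding).** $\operatorname{Sort}_W(X)$ is the $L\times n$ array whose $\ell$-th row lists $\langle w_\ell,x_1\rangle,\dots,\langle w_\ell,x_n\rangle$ in nondecreasing order.

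We write $|Y|$ for the mean absolute entry of an array $Y$. Thus $|\operatorname{Sort}_W(X)-\operatorname{Sort}_W(X')|$ is the Monte Carlo sliced $1$-Wasserstein distance with Gaussian directions.

### 2.2 Observation models

A *record* consists of a direction $w$ and a value

$$
y=\langle w,x_J\rangle+\sigma\xi+e .
$$

The label $J\in[n]=\{1,\dots,n\}$ is hidden. The variables $\xi$ are i.i.d. standard Gaussian, independent of the directions and labels, and $\sigma\ge0$. The errors $e$ are arbitrary and may depend on everything else. We denote by $\eta$ the average of $|e|$ over all records.

**Definition 2 (Sorted and mixture models).**

- In the *sorted model*, there is one record for each pair $(\ell,j)\in[L]\times[n]$, with direction $w_\ell$ and label $j$. We set $p_j=1/n$.
- In the *mixture model*, there is one record for each direction. The labels are i.i.d. with unknown probabilities $p_1,\dots,p_n$, independent of the directions.

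Any array $Y$ can be read as data from the sorted model with $\sigma=0$ and $\eta=|Y-\operatorname{Sort}_W(X)|$. The mixture model is the usual mixture of linear regressions.

## 3 RELATED WORK

**Uniqueness and stability.** A fixed cloud is almost surely determined by $d+1$ random projections (Tanguy et al., 2024). Balan et al. (2025) show that the sorting embedding is bi-Lipschitz whenever it is injective. Dym et al. (2025) bound the number of directions needed for injectivity and obtain distortion of order $n^2$ with random directions. Lester and Sørensen (2026) study the least number of directions. These guarantees do not provide an efficient inverse. For related tropical invariants, Kubo (2026) gives a reconstruction procedure that examines up to $n^d$ points.

**Decoders.** The closest work is that of Andoni et al. (2017). Their lattice algorithm recovers a fixed cloud from $d+1$ noiseless projections, and their moment algorithm handles Gaussian noise for linearly independent points. Stochastic gradient descent on the sliced Wasserstein loss approaches critical points (Tanguy et al., 2025), with no guarantee that these are global minimizers. If the directions can be designed, one can match values between nearly parallel directions, as Moitra and Valiant (2010) do for Gaussian mixtures. Independent directions in high dimension offer no such pairs.

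**Mixtures of linear regressions.** Polynomial-time algorithms are known for linearly independent components (Yi et al., 2016). Without that assumption, Li and Liang (2018) obtain a running time exponential in a power of $n$. Chen et al. (2020) reduce it to $\exp(\widetilde O(\sqrt n))$, and Diakonikolas and Kane (2020) to quasi-polynomial. Diakonikolas and Kane (2024) give a density estimator that runs in polynomial time at a fixed noise level, with an exponent that grows as the noise tends to zero. Our repeated recentering of residuals follows Li and Liang (2018) and Chen et al. (2020).

**High-order moments.** Two of our ingredients come from this literature. The first is the compression of a moment tensor one factor at a time, introduced by Liu and Li (2022) and generalized by Diakonikolas and Kane (2024). It produces a tensor train in the sense of Oseledets (2011). The second is the isolation of a component by a product of squared random linear forms, due to Barak et al. (2015). We prove the versions that we need. Moments of signs also appear in mixtures of linear classifiers (Chen et al., 2022). There only odd moments are visible, and their cancellation leads to superpolynomial statistical query lower bounds (Diakonikolas et al., 2023). Our added coordinate places all components in a known hemisphere, which prevents this cancellation.

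Earlier decoders thus needed exact data, non-degenerate points, or superpolynomial time. The decoder below needs none of these.

## 4 MULTISCALE DECODER

We describe the steps of one refinement and then assemble them in Algorithm 1. Fix $p\in(0,1/n]$ and call $x_j$ *heavy* if $p_j\ge p$. The parameters are

$$
m=\Big\lceil 25000\log\frac{1500}{p}\Big\rceil,\quad \delta=e^{-112m},\quad H=\delta^{-1/8},\quad a_*=1000\,e^{-m/20000},\quad \theta=\frac{a_*}{2}\Big(\frac{399}{400}\Big)^m. \tag{1}
$$

Note that $e^m$ and $1/\delta$ are at most $p^{-C}$. Put $N=2m+1$ and $D=d+1$, and index the coordinates of $\mathbb R^D$ by $0,\dots,d$.

### 4.1 Refinement procedure

**Splitting the directions.** This step is done once. Extend each direction $w$ to $\bar w=(\bar w_0,w)\in\mathbb R^D$ with an independent standard Gaussian coordinate $\bar w_0$. Draw $\chi_1,\dots,\chi_N$ i.i.d. $\mathcal N(0,I_D)$, with average $\bar\chi$. A covariance computation shows that the $N$ vectors $\bar w/\sqrt N+\chi_i-\bar\chi$ are i.i.d. $\mathcal N(0,I_D)$. Their sum is $\sqrt N\,\bar w$. We name them

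$$
G=(g_0,\ g_1,\dots,g_m,\ g_1',\dots,g_m'),
$$

and let $\gamma$ be the zeroth coordinate of $g_0$. This is a standard device, sometimes called Gaussian cloning (Brennan et al., 2018). All later steps are deterministic. We write $\widehat{\mathbb E}$ and $\widehat{\mathbb P}$ for averages and frequencies over the records.

**Lifting.** Given a center $v\in\mathbb R^d$ and a scale $r>0$, compute for each record

$$
b=\operatorname{sign}\big(r\bar w_0+y-\langle w,v\rangle\big). \tag{2}
$$

Without noise, $b=\operatorname{sign}\langle\bar w,u_J\rangle$, where

$$
z_j=\Big(1,\frac{x_j-v}{r}\Big),\qquad u_j=\frac{z_j}{\|z_j\|}. \tag{3}
$$

**Compression.** We build matrices $U_1,\dots,U_m\in\mathbb R^{n\times nD}$ with orthonormal rows. They define contractions $\Pi_s:(\mathbb R^D)^{\otimes s}\to\mathbb R^n$ by

$$
\Pi_0=(1,0,\dots,0)^\top,\qquad \Pi_s=U_s(\Pi_{s-1}\otimes I_D).
$$

Let $\phi_s=\Pi_s(g_1\otimes\cdots\otimes g_s)$ and $\phi_s'=\Pi_s(g'_1\otimes\cdots\otimes g'_s)$. Write $[t]_H$ for $t$ clipped to $[-H,H]$, and set

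$$
c_s=(-1)^s\sqrt{2/\pi}\;(2s-1)!!\;N^{-s-1/2}.
$$

Given $U_1,\dots,U_{s-1}$, form the $nD\times nD$ matrix with blocks

$$
c_s^{-1}\,\widehat{\mathbb E}\Big[\,b\,\big[\gamma\,\phi_{s-1,k}\,\phi'_{s-1,k'}\big]_H\;g_s\,(g_s')^{\top}\Big],\qquad k,k'\in[n]. \tag{4}
$$

Let $\widehat K_s$ be its symmetric part. The rows of $U_s$ are orthonormal eigenvectors for the $n$ largest eigenvalues of $\widehat K_s$. Finally, put

$$
B=U_m\widehat K_mU_m^\top,\qquad \widehat S=\Pi_m^\top B\,\Pi_m .
$$

The operator $\widehat S$ is stored only through $U_1,\dots,U_m,B$.

**Candidates.** For each direction, let $\Gamma=g_1\otimes\cdots\otimes g_{m-1}$ and form the $D\times D$ matrix

$$
\widehat Q=(\Gamma\otimes I_D)^\top\,\widehat S\,(\Gamma\otimes I_D). \tag{5}
$$

If $\widehat Q_{00}>0$, let $\hat z=\widehat Q_{\bullet0}/\widehat Q_{00}$, where $\widehat Q_{\bullet 0}$ is the zeroth column, and let $\hat u=\hat z/\|\hat z\|$. The point $v+r(\hat z_1,\dots,\hat z_d)$ is a *candidate*. It is *accepted* if

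$$
\|\hat z\|\le\tfrac32\qquad\text{and}\qquad\big\langle\hat u^{\otimes m},\widehat S\,\hat u^{\otimes m}\big\rangle\ge\theta. \tag{6}
$$

> **Algorithm 1: Multiscale support recovery**
>
> **Input:** the records; $n$, $p$, $R$; a target radius $r_*\in(0,R]$.
>
> 1. Split the directions. Set $V=\{0\}$ and $r=R$.
> 2. While $r>r_*$:
>    - For each $v\in V$, compute the signs (2), the operator $\widehat S$ and the accepted candidates.
>    - Replace $V$ by a maximal subset of all accepted candidates whose pairwise distances exceed $2r/5$.
>    - Replace $r$ by $r/2$.
> 3. Return $V$.

**Recovering multiplicities.** To *round* a record $(w,y)$ is to replace it by a point $\hat v\in V$ that minimizes $|y-\langle w,\hat v\rangle|$. Given an array and an accuracy $\varepsilon$, the *decoder* runs Algorithm 1 with $p=1/n$ and $r_*=\varepsilon/(2304n^3)$. It rounds the $n$ records of each direction $w_\ell$ to obtain a cloud $\widehat X_\ell$. It returns any $\widehat X_\ell$ that lies within bottleneck distance $2\varepsilon/3$ of more than half of $\widehat X_1,\dots,\widehat X_L$.

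**Remark 3.** Directions drawn uniformly from the sphere reduce to the Gaussian case. Multiply each direction and its values by the norm of an independent $\mathcal N(0,I_d)$ vector. The errors $e$ are multiplied by the same factor.

### 4.2 Computational complexity

We count arithmetic operations on real numbers, with symmetric eigendecomposition as a cubic-time primitive. The recursion $\phi_s=U_s(\phi_{s-1}\otimes g_s)$ applies $\Pi_s$ to a rank-one tensor in $O(mn^2D)$ operations. Hence (4), (5) and (6) never require a vector of length $D^m$.

The analysis shows that $|V|\le n$ throughout. For $L\ge d$, Algorithm 1 therefore takes at most $p^{-C}Ld^2\log(2R/r_*)$ operations. The decoder adds at most $L^2$ bipartite matching problems on $n$ points.

## 5 THEORETICAL ANALYSIS

We state the guarantee for inversion, then the guarantees for the mixture model, and finally the limits on improving them.

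### 5.1 Inversion of the embedding

**Theorem 4 (Stable inversion).** *Let $\beta\in(0,1)$ and $L\ge n^C(d+\log(1/\beta))$. With probability at least $1-\beta$ over the directions and the auxiliary Gaussian variables, the following holds simultaneously for all $0<\varepsilon\le R$, all clouds $X$ of $n$ points in the ball of radius $R$, and all arrays $Y\in\mathbb R^{L\times n}$. If*

$$
|Y-\operatorname{Sort}_W(X)|\le n^{-C}\varepsilon,
$$

*then the decoder returns a cloud $\widehat X$ with $\mathrm W_\infty(X,\widehat X)\le\varepsilon$, in at most $n^CL^2d\log(2R/\varepsilon)$ operations.*

The cloud may be chosen after the directions, and it may contain repeated points or clusters at many scales. The number of directions does not depend on $\varepsilon$ or $R$, and the noise amplification does not depend on $d$.

### 5.2 Gaussian noise and mixtures of linear regressions

For Gaussian noise, the points can be located with only constant amplification, in either model.

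**Theorem 5 (Support recovery).** *Consider either model, with $p\in(0,1/n]$ and $L\ge p^{-C}(d+\log(1/\beta))$. With probability at least $1-\beta$, the following holds for every $\varepsilon\in(0,R]$ such that*

$$
\varepsilon\ge1000\,\sigma+p^{-C}\eta .
$$

*Algorithm 1 with $r_*=\varepsilon$ returns at most $n$ vectors in at most $p^{-C}Ld^2\log(2R/\varepsilon)$ operations. Each returned vector is within $\varepsilon$ of some $x_j$, and each $x_j$ with $p_j\ge p$ is within $\varepsilon$ of a returned vector.*

In particular, the components of a noiseless mixture of $n$ linear regressions with weights at least $1/\mathrm{poly}(n)$ are learned from $d\cdot\mathrm{poly}(n)$ samples in polynomial time. The condition on the weights disappears if the error is measured in the $1$-Wasserstein distance.

**Corollary 6 (Arbitrary weights).** *Consider the mixture model with $R=1$ and $\sigma=0$, and let $\mu$ be the law of $x_J$. Let $\varepsilon\in(0,1)$, $L\ge(n/\varepsilon)^C(d+\log(1/\beta))$ and $\eta\le(\varepsilon/n)^C$. In time polynomial in $L$, one can compute a measure $\hat\mu$ with at most $n$ atoms such that $\mathrm W_1(\mu,\hat\mu)\le\varepsilon$ with probability at least $1-\beta$.*

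### 5.3 Optimality

The linear dependence of $L$ on $d$ is necessary, because fewer than $d$ directions cannot detect a translation orthogonal to all of them. Some polynomial amplification in Theorem 4 is also necessary. Indeed, moving one point of $\{0,\dots,0\}$ by a distance $t$ changes the embedding by only $O(t/n)$.

The next result shows that the accuracy $O(\sigma)$ in Theorem 5 has the right order in the mixture model. It is a moment-matching bound, analogous to that of Regev and Vijayaraghavan (2017) for spherical Gaussians.

**Proposition 7.** *Let $n$ be a power of two, $d\ge2\log_2n$ and $0<\varepsilon\le\sigma/4$. Consider the mixture model with equal weights, $R=\sigma$ and $\eta=0$. Suppose that, for every such mixture, an estimator outputs a vector within $\varepsilon$ of some component with probability at least $2/3$. Then*

$$
L\ \ge\ \tfrac13\,n^{\frac15\log_2(\sigma/(4\varepsilon))-1}.
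$$

Thus the sample size must be superpolynomial in $n$ whenever $\varepsilon/\sigma\to0$.

## 6 Conclusion

We showed that sorted Gaussian projections can be inverted stably in polynomial time for all point clouds, and that the same routine learns mixtures of linear regressions in polynomial time. We did not optimize the exponent, and obtaining a practical one remains open. It would also be useful to know whether stable and efficient inversion is possible with a number of directions close to that needed for injectivity, or with directions whose law is not rotation invariant.

## References

- Andoni, A., Hsu, D., Shi, K., and Sun, X. (2017). Correspondence retrieval. *COLT*.
- Balan, R., Haghani, N., and Singh, M. (2025). Permutation-invariant representations with applications to graph deep learning. *Applied and Computational Harmonic Analysis*.
- Barak, B., Kelner, J., and Steurer, D. (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*.
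- Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Chen, A., De, A., and Vijayaraghavan, A. (2022). Algorithms for learning a mixture of linear classifiers. *ALT*.
- Chen, S., Li, J., and Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*.
- Diakonikolas, I. and Kane, D. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.
- Diakonikolas, I. and Kane, D. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- Diakonikolas, I., Kane, D., and Sun, Y. (2023). SQ lower bounds for learning mixtures of linear classifiers. *NeurIPS*.
- Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D., and Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.
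- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Kubo, S. (2026). Stable complete coordinates for multisets of points via basic $r$-symmetric tropical polynomials. arXiv:2606.30184.
- Lester, C. G. and Sørensen, R. H. (2026). How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470.
- Li, Y. and Liang, Y. (2018). Learning mixtures of linear regressions with nearly optimal complexity. *COLT*.
- Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *FOCS*.
- Oseledets, I. (2011). Tensor-train decomposition. *SIAM Journal on Scientific Computing*.
- Rabin, J., Peyré, G., Delon, J., and Bernot, M. (2011). Wasserstein barycenter and its application to texture mixing. *SSVM*.
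- Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. *FOCS*.
- Tanguy, E., Flamary, R., and Delon, J. (2024). Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance. *Comptes Rendus Mathématique*.
- Tanguy, E., Flamary, R., and Delon, J. (2025). Properties of discrete sliced Wasserstein losses. *Mathematics of Computation*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*.
- Yi, X., Caramanis, C., and Sanghavi, S. (2016). Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. Preprint.

---

# Supplementary Material

## OVERVIEW

- Section A states three standard results.
- Section B defines one event of high probability. On this event, the analysis of the algorithm is deterministic.
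- Section C shows that $\widehat S$ approximates a positive moment operator in trace norm.
- Section D analyzes the candidates and proves Theorems 4 and 5 and Corollary 6.
- Section E proves Proposition 7.

**Additional notation.** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. In Sections B–D, $\mathbb P$ and $\mathbb E$ refer to a fresh triple $(G,\xi,J)$ with independent components, where $G$ and $\xi$ are standard Gaussian and $\mathbb P(J=j)=p_j$. Everything computed from the data, including $v$, $U_s$ and $B$, is held fixed under $\mathbb P$.

## A SOME STANDARD TOOLS

**Lemma 8 (Warren, 1968; Goldberg and Jerrum, 1995).** *A list of $k\ge\nu$ real polynomials of degree at most $t\ge1$ in $\nu$ variables takes at most $(8etk/\nu)^\nu$ sign patterns in $\{-,0,+\}^k$.*

**Lemma 9 (Vapnik–Chervonenkis inequality).** *Consider $L$ i.i.d. observations and a class of sets of VC dimension at most $\kappa\ge1$. With probability at least $1-\beta$, all empirical frequencies are within $C\sqrt{(\kappa+\log(1/\beta))/L}$ of their probabilities.*

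This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality. Our classes are semialgebraic families, so the suprema involved are measurable.

**Lemma 10 (Vershynin, 2018, Theorem 4.6.1).** *Let $\delta\in(0,1)$ and $L\ge C\delta^{-2}(D+\log(1/\beta))$. With probability at least $1-\beta$, the empirical second-moment matrix of $L$ i.i.d. $\mathcal N(0,I_D)$ vectors is within $\delta$ of $I_D$ in operator norm.*

## B A UNIFORM EVENT

The algorithm reuses the same records at all centers and scales. We therefore control in advance every test that the analysis applies to them. Call a set of pairs $(G,\xi)$ *basic* if it has one of the following forms:

1. an open halfspace;
2. $\{\gamma\,\langle\alpha,\phi_{s-1}\rangle\langle\alpha',\phi'_{s-1}\rangle>t\}$, for some $s\in[m]$;
3. $\{\widehat Q_{00}>0\}$;
4. $\{\|\widehat Q_{\bullet0}-\widehat Q_{00}z\|^2<\widehat Q_{00}^2/400\}$.

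Here $U_1,\dots,U_m,B$ range over all real matrices of the appropriate sizes, and $\alpha,\alpha'\in\mathbb R^n$, $z\in\mathbb R^D$ and $t\in\mathbb R$ are arbitrary. Let $\mathcal A$ be the class of intersections of four basic sets, with repetitions allowed.

**Lemma 11.** *In either model, if $L\ge p^{-C}(d+\log(1/\beta))$, then with probability at least $1-\beta$,*

$$
\big|\widehat{\mathbb P}(J=j,\ (G,\xi)\in A)-p_j\,\mathbb P(A)\big|\le\delta/n\qquad\text{for all }j\in[n],\ A\in\mathcal A, \tag{7}
$$

$$
\|\widehat{\mathbb E}\,g_sg_s^\top\|\le1+\delta,\qquad\|\widehat{\mathbb E}\,g'_s(g_s')^{\top}\|\le1+\delta\qquad\text{for all }s\in[m]. \tag{8}
$$

*This event does not depend on $x_1,\dots,x_n$, on $\sigma$, or on the errors $e$.*

**Proof.** There are $m+3$ families of basic sets. In each family, membership of a fixed $(G,\xi)$ is decided by the sign of a polynomial of degree at most $4m+4$ in at most $\nu=4mn^2D$ parameters. If $\mathcal A$ shatters $k\ge\nu$ points, Lemma 8 gives

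$$
2^k\le\Big[(m+3)\big(8e(4m+4)k/\nu\big)^\nu\Big]^4 .
$$

Hence $\mathcal A$ has VC dimension at most $C\nu\log m$.

Fix $j$. In the sorted model, apply Lemma 9 to the $L$ i.i.d. pairs $(G,\xi)$ with label $j$. In the mixture model, apply it to the triples $(G,\xi,J)$ and the sets $A\times\{j\}$. For (8), apply Lemma 10, noting that every direction has the same number of records. A union bound over these $n+2m$ events shows that

$$
L\ge Cn^2\delta^{-2}\Big(\nu\log m+\log\frac{n+2m}{\beta}\Big)
$$

suffices. By (1) and $n\le1/p$, the right-hand side is at most $p^{-C}(d+\log(1/\beta))$. ∎

When $\sigma=0$, the variables $\xi$ are never used, and we count them among the auxiliary variables. Summing (7) over $j$ gives, for all $A_1,\dots,A_n\in\mathcal A$,

$$
\big|\widehat{\mathbb P}((G,\xi)\in A_J)-\mathbb P((G,\xi)\in A_J)\big|\le\delta. \tag{9}
$$

The lemmas and propositions of Sections C and D assume (7), (8) and the noise condition

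$$
\sigma\le r_*/1000,\qquad\widehat{\mathbb P}(|e|>\delta r_*)\le\delta. \tag{10}
$$

By Markov's inequality, the second part of (10) holds if $\eta\le\delta^2r_*$.

## C ESTIMATION OF THE MOMENT OPERATOR

Fix any center $v$ and any scale $r\ge r_*$, and let $z_j,u_j$ be as in (3). The zeroth coordinate $u_{j,0}=1/\|z_j\|$ is positive. Define

$$
\omega_j=\Big(1+\frac{\sigma^2}{r^2\|z_j\|^2}\Big)^{-1/2},\qquad a_{j,s}=p_j\,u_{j,0}\,\omega_j^{2s+1},\qquad S_s=\sum_ja_{j,s}\,u_j^{\otimes s}(u_j^{\otimes s})^\top .
$$

Write $a_j=a_{j,m}$ and $S=S_m$. Then $0\le a_j\le a_{j,s}$ for $s\le m$, and $\sum_ja_j\le1$. Let

$$
b^*=\operatorname{sign}\big(\langle\bar w,z_J\rangle+\sigma\xi/r\big)
$$

be the sign that (2) would give without the error $e$.

**Lemma 12 (Moment identity).** *For $s\in[m]$, we have $|c_s|\ge e^{-6m}$ and*

$$
\mathbb E\big[b^*\gamma\,(g_1\otimes\cdots\otimes g_s)(g'_1\otimes\cdots\otimes g'_s)^\top\big]=c_sS_s .
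$$

**Proof.** Condition on $J=j$. Let $\zeta_1,\dots,\zeta_N$ be the components along $u_j$ of the $N$ vectors in $G$, with the $2s+1$ vectors in the statement listed first. Then

$$
b^*=\operatorname{sign}\Big(\sum_i\zeta_i+\frac{\sqrt N\sigma}{r\|z_j\|}\,\xi\Big).
$$

The components orthogonal to $u_j$ are centered, mutually independent, and independent of $(\zeta,\xi)$. By multilinearity, the conditional expectation equals

$$
\mathbb E[b^*\zeta_1\cdots\zeta_{2s+1}\mid J=j]\;u_{j,0}\,u_j^{\otimes s}(u_j^{\otimes s})^\top .
$$

If the $\zeta_i$ are given means $t_i$, the expectation of $b^*$ becomes $f(\sum_it_i)$, where $f(t)=2\Phi(\omega_jt/\sqrt N)-1$ and $\Phi$ is the standard normal distribution function. Differentiating the Gaussian density once in each of $t_1,\dots,t_{2s+1}$ at zero shows that the scalar expectation above is $f^{(2s+1)}(0)=c_s\omega_j^{2s+1}$. Averaging over $j$ gives the identity.

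Finally, $(2s-1)!!\ge s!\ge N^se^{-N}$. Hence $|c_s|\ge\sqrt{2/(\pi N)}\,e^{-N}\ge e^{-2N}\ge e^{-6m}$. ∎

We next compare $\widehat K_s$ with

$$
K_s=(\Pi_{s-1}\otimes I_D)\,S_s\,(\Pi_{s-1}\otimes I_D)^\top .
$$

**Lemma 13.** *For every $s\in[m]$, $\|\widehat K_s-K_s\|\le e^{-7m}$.*

**Proof.** Fix $k,k'\in[n]$ and unit vectors $\alpha,\alpha'\in\mathbb R^D$. Put

$$
h=\gamma\,\phi_{s-1,k}\,\phi'_{s-1,k'},\qquad\tau=\langle g_s,\alpha\rangle,\qquad\tau'=\langle g_s',\alpha'\rangle,\qquad T=\delta^{-1/4}.
$$

By Lemma 12, the $(k,k')$ block of $K_s$ satisfies $c_s\,\alpha^\top(K_s)_{kk'}\alpha'=\mathbb E[b^*h\tau\tau']$. We compare this with $\widehat{\mathbb E}[b\,[h]_H\tau\tau']$ in four steps.

*Clipping $h$.* The tensor $g_1\otimes\cdots\otimes g_{s-1}$ has identity second-moment matrix, and $\|\Pi_{s-1}\|\le1$. The three factors of $h$ are independent, so $\mathbb Eh^2\le1$. Since $h$, $\tau$ and $\tau'$ are independent,

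$$
\mathbb E\big|(h-[h]_H)\tau\tau'\big|\le\mathbb Eh^2/H\le1/H .
$$

*Clipping $\tau$ and $\tau'$.* We have $[\tau]_T^2=\int_0^T2t\,(\mathbf 1\{\tau>t\}+\mathbf 1\{-\tau>t\})\,dt$. Thus (9) and $\mathbb E\tau^4=3$ give

$$
\widehat{\mathbb E}[\tau]_T^2\ge\mathbb E[\tau]_T^2-2T^2\delta\ge1-3/T^2-2T^2\delta .
$$

Using $(\tau-[\tau]_T)^2\le\tau^2-[\tau]_T^2$ and (8), we get $\widehat{\mathbb E}(\tau-[\tau]_T)^2\le6\sqrt\delta$. The same holds for $\tau'$. By Cauchy–Schwarz and (8),

$$
\widehat{\mathbb E}\big|\tau\tau'-[\tau]_T[\tau']_T\big|\le\widehat{\mathbb E}\big[|\tau-[\tau]_T|\,|\tau'|\big]+\widehat{\mathbb E}\big[|\tau|\,|\tau'-[\tau']_T|\big]\le7\delta^{1/4}.
$$

This bound also holds under $\mathbb E$. The two replacements cost at most $14H\delta^{1/4}$ in total.

*Replacing $b$ by $b^*$.* The two signs agree if $|e|\le\delta r$ and $|\langle\bar w,z_J\rangle+\sigma\xi/r|>\delta$. Since $\|z_J\|\ge1$, the second condition fails with $\mathbb P$-probability at most $\delta$. Given $J$, that condition is a disjoint union of two open halfspaces, so by (9) it fails with frequency at most $3\delta$. Together with (10), this gives $\widehat{\mathbb P}(b\ne b^*)\le4\delta$. The replacement in the clipped product costs at most $8HT^2\delta$.

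*Replacing $\widehat{\mathbb E}$ by $\mathbb E$.* Write $[h]_H=\int_0^H(\mathbf 1\{h>t\}-\mathbf 1\{-h>t\})\,dt$, and similarly for $[\tau]_T$ and $[\tau']_T$. Given $J$, write $b^*$ as a difference of indicators of two open halfspaces. Then $b^*[h]_H[\tau]_T[\tau']_T$ is an integral, over a box of volume $HT^2$, of a signed sum of $16$ indicators of sets in $\mathcal A$. By (9), this replacement costs at most $16HT^2\delta$.

The total error is at most $1/H+14H\delta^{1/4}+24H\delta^{1/2}\le39\,\delta^{1/8}$. Each block in (4) is therefore within $39\,e^{6m}e^{-14m}$ of $(K_s)_{kk'}$ in operator norm. The whole matrix is within $39n\,e^{-8m}\le e^{-7m}$ of $K_s$. Since $K_s$ is symmetric, taking the symmetric part does not increase the error. ∎

The errors made at successive stages add up rather than multiply. The argument follows the iterated projections of Liu and Li (2022).

**Proposition 14.** $\|\widehat S-S\|_1\le23^{-m}$.

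**Proof.** Put $\zeta=e^{-7m}$. The matrix $K_s$ is positive semidefinite of rank at most $n$, so its $n$ largest eigenvalues sum to its trace. By Lemma 13 and the choice of $U_s$,

$$
\operatorname{tr}(U_sK_sU_s^\top)\ge\operatorname{tr}(U_s\widehat K_sU_s^\top)-n\zeta\ge\operatorname{tr}K_s-2n\zeta .
$$

Equivalently,

$$
\sum_ja_{j,s}\Big(\|\Pi_{s-1}u_j^{\otimes(s-1)}\|^2-\|\Pi_su_j^{\otimes s}\|^2\Big)\le2n\zeta .
$$

Each bracket is nonnegative, and $a_j\le a_{j,s}$. Write $\psi_j=u_j^{\otimes m}$ and sum over $s$ to obtain

$$
\sum_ja_j\big(1-\|\Pi_m\psi_j\|^2\big)\le2nm\zeta .
$$

Let $P=\Pi_m^\top\Pi_m$. Since $0\preceq P\preceq I$, we have $\|\psi_j-P\psi_j\|^2\le1-\|\Pi_m\psi_j\|^2$. By Cauchy–Schwarz,

$$
\|S-PSP\|_1\le2\sum_ja_j\|\psi_j-P\psi_j\|\le2\sqrt{2nm\zeta}.
$$

Moreover, $\widehat S-PSP=\Pi_m^\top U_m(\widehat K_m-K_m)U_m^\top\Pi_m$ has rank at most $n$ and operator norm at most $\zeta$. Since (1) gives $16nm\le e^{0.7m}$, we conclude that

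$$
\|\widehat S-S\|_1\le n\zeta+2\sqrt{2nm\zeta}\le4\sqrt{nm\zeta}\le e^{-3.15m}\le23^{-m}. \qquad ∎
$$

## D GUARANTEES FOR ALGORITHM 1

### D.1 Main ingredients for the proofs

We keep the notation of Section C. Call $k\in[n]$ a *target* if $x_k$ is heavy and $\|x_k-v\|\le r$. For a target, $\|z_k\|\le\sqrt2$ and $p_k\ge1500e^{-m/25000}$. Also, (10) gives $\omega_k^{2m+1}\ge e^{-m/500000}$. Therefore

$$
a_k\ge\frac{1500}{\sqrt2}\,e^{-m/25000-m/500000}\ge a_* . \tag{11}
$$

We first relate distances between lifted points to angles.

**Lemma 15.** *Let $z,z'\in\mathbb R^D$ have zeroth coordinate $1$, with $\|z\|\le3/2$. Let $u,u'$ be their normalizations and let $t=\|z-z'\|$. Then*

$$
\tfrac19\min(t,\tfrac12)^2\le1-\langle u,u'\rangle^2\le t^2 .
$$

**Proof.** The distance from $z$ to the line $\mathbb Rz'$ is $\|z\|\sqrt{1-\langle u,u'\rangle^2}$, and it is at most $t$. As $\|z\|\ge1$, the upper bound follows.

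For the lower bound, write $z=(1,x)$ and $z'=(1,x')$. Then

$$
\|z\|^2\|z'\|^2-\langle z,z'\rangle^2=t^2+\|x\|^2\|x'\|^2-\langle x,x'\rangle^2\ge t^2 .
$$

Hence $\sqrt{1-\langle u,u'\rangle^2}\ge t/\big(\frac32(\frac32+t)\big)$. This expression is increasing in $t$ and is at least $t/3$ for $t\le1/2$. ∎

The next lemma uses the reweighting idea of Barak et al. (2015). It applies to every target, so no point has to be subtracted from the data.

**Lemma 16 (Every target has a candidate).** *If $k$ is a target, some direction produces a candidate with $\|\hat z-z_k\|<1/20$.*

**Proof.** We first work under $\mathbb P$. Define $Q$ as in (5), with $S$ in place of $\widehat S$. Then

$$
Q=\sum_jq_j\,u_ju_j^\top,\qquad q_j=a_j\prod_{s=1}^{m-1}\langle g_s,u_j\rangle^2\ge0 .
$$

Call $j$ *far* if $\|z_j-z_k\|>1/40$. Put $F=\sum_{j\text{ far}}q_j$ and $\Delta=\|\widehat Q-Q\|$. Consider the event

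$$
\mathcal E=\big\{|\langle g_s,u_k\rangle|\ge2\ \text{ for all }s\in[m-1]\big\}.
$$

It has probability at least $22^{-(m-1)}$. On this event, $q_k\ge a_*$ by (11).

*Far points.* If $j$ is far, Lemma 15 shows that $c=\langle u_j,u_k\rangle$ satisfies $1-c^2\ge1/14400$. Given $\langle g_s,u_k\rangle=\tau$ with $|\tau|\ge2$, the conditional mean of $\langle g_s,u_j\rangle^2$ is

$$
c^2\tau^2+1-c^2\le\tau^2\big(1-\tfrac34(1-c^2)\big)\le\tau^2\big(1-\tfrac1{19200}\big).
$$

By independence over $s$ and $\sum_ja_j\le1$,

$$
\mathbb E[F/q_k\mid\mathcal E]\le a_*^{-1}e^{-(m-1)/19200}\le1/1000 .
$$

*Estimation error.* Take a spectral decomposition $\widehat S-S=\sum_i\lambda_i\chi_i\chi_i^\top$ with unit vectors $\chi_i$. Since $\mathbb E\,\Gamma\Gamma^\top=I$, Proposition 14 gives

$$
\mathbb E\Delta\le\sum_i|\lambda_i|\,\mathbb E\|(\Gamma\otimes I_D)^\top\chi_i\|^2=\|\widehat S-S\|_1\le23^{-m}.
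$$

Hence $\mathbb E[\Delta/q_k\mid\mathcal E]\le a_*^{-1}(22/23)^m\le1/1000$.

*The candidate.* By Markov's inequality, with probability at least $\mathbb P(\mathcal E)/2\ge22^{-m}$, we have $q_k>0$ and $F+\Delta\le q_k/250$. Assume this. Since $u_{k,0}^2\ge1/2$,

$$
\widehat Q_{00}\ge q_k/2-\Delta\ge0.49\,q_k>0 .
$$

Next,

$$
Q_{\bullet0}-Q_{00}z_k=\sum_jq_j\,u_{j,0}^2\,(z_j-z_k).
$$

The indices that are not far contribute at most $Q_{00}/40\le(\widehat Q_{00}+\Delta)/40$ in norm. The far indices contribute at most $(1+\sqrt2)F$, because $u_{j,0}^2\|z_j\|\le1$ and $\|z_k\|\le\sqrt2$. Replacing $Q$ by $\widehat Q$ on the left costs at most $(1+\sqrt2)\Delta$. Thus

$$
\|\widehat Q_{\bullet0}-\widehat Q_{00}z_k\|\le\frac{\widehat Q_{00}}{40}+\frac52(F+\Delta)\le\frac{\widehat Q_{00}}{40}+\frac{q_k}{100}<\frac{\widehat Q_{00}}{20}.
$$

We have shown that the set

$$
\{\widehat Q_{00}>0\}\cap\{\|\widehat Q_{\bullet0}-\widehat Q_{00}z_k\|^2<\widehat Q_{00}^2/400\}
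$$

has probability at least $22^{-m}>\delta$. It belongs to $\mathcal A$, so by (9) it contains the tuple $G$ of some observed direction. ∎

**Lemma 17 (Acceptance test).** *A candidate with $\|\hat z-z_k\|\le1/20$ for some target $k$ is accepted. Every accepted candidate satisfies $\|\hat z-z_j\|\le1/5$ for some $j\in[n]$.*

**Proof.** By Proposition 14, the score in (6) is within $23^{-m}\le\theta/4$ of $\sum_ja_j\langle u_j,\hat u\rangle^{2m}$.

In the first case, $\|\hat z\|\le\sqrt2+1/20<3/2$. By Lemma 15 and (11), the sum is at least $a_*(399/400)^m=2\theta$. The candidate is therefore accepted.

For the second claim, suppose that $\|\hat z\|\le3/2$ and $\|\hat z-z_j\|>1/5$ for all $j$. By Lemma 15, the sum is at most

$$
(224/225)^m\le e^{-m/600}(399/400)^m\le\theta/2 .
$$

The score is then below $\theta$, and the candidate is rejected. ∎

**Proposition 18.** *At every stage of Algorithm 1, $|V|\le n$, each point of $V$ is within $r$ of some $x_j$, and each heavy $x_j$ is within $r$ of $V$.*

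**Proof.** The claims hold for $V=\{0\}$ and $r=R$. Suppose that they hold at a scale $r>r_*$, and let $V'$ be the next list. The distance from a candidate to $x_j$ equals $r\|\hat z-z_j\|$.

By Lemma 17, each point of $V'$ is within $r/5$ of some $x_j$. Two points of $V'$ are more than $2r/5$ apart, so they cannot share the same $j$. Hence $|V'|\le n$.

A heavy $x_k$ is a target for some $v\in V$. By Lemmas 16 and 17, an accepted candidate lies within $r/20$ of it. By maximality, that candidate is within $2r/5$ of $V'$. Thus $x_k$ is within $r/20+2r/5<r/2$ of $V'$. ∎

The last ingredient controls the rounding step.

**Lemma 19 (Rounding).** *Let $\sigma=0$, $\lambda\in[6n\delta,1]$ and $M=48n/\lambda^2$. The fraction of records for which $x_J$ is heavy and $\|\hat v-x_J\|>Mr_*$ is at most $\lambda$.*

**Proof.** For each heavy $x_j$, Proposition 18 provides $v_j\in V$ with $\|x_j-v_j\|\le r_*$. Put $t=4r_*/\lambda$. Among the records with $x_J$ heavy, discard those of the following three kinds.

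1. Records with $|e|\ge t$. Their frequency is at most $\delta$, by (10).
2. Records with $|\langle w,x_J-v_J\rangle|>t$. Their frequency is at most $r_*/t+2\delta=\lambda/4+2\delta$, by Markov's inequality under $\mathbb P$ and (7).
3. Records with $|\langle w,x_J-v\rangle|<3t$ for some $v\in V$ such that $\|x_J-v\|>Mr_*$. For each pair $(j,v)$, this slab belongs to $\mathcal A$ and has probability at most $3t/(Mr_*)$. Summing (7) over the pairs bounds the frequency by $3nt/(Mr_*)+n\delta=\lambda/4+n\delta$.

The discarded fraction is at most $\lambda/2+(n+3)\delta\le\lambda$. Each remaining record with $x_J$ heavy satisfies

$$
|y-\langle w,v_J\rangle|<2t<|y-\langle w,v\rangle|
$$

for every $v\in V$ with $\|x_J-v\|>Mr_*$. It is therefore not rounded to such a $v$. ∎

### D.2 Proof of Theorem 4

Work on the event of Lemma 11 for the sorted model with $p=1/n$. This event does not depend on $X$, $Y$, $R$ or $\varepsilon$. Label each entry of $Y$ by the point that produces the corresponding entry of $\operatorname{Sort}_W(X)$, breaking ties so that each label occurs once per row. Then $\sigma=0$ and $\eta\le n^{-C}\varepsilon\le\delta^2r_*$, so (10) holds. All points are heavy.

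Apply Lemma 19 with $\lambda=1/(4n)$, for which $M=768n^3$ and $Mr_*=\varepsilon/3$. At most $L/4$ of the $nL$ records are rounded to a point farther than $\varepsilon/3$ from $x_J$. Hence at least $3L/4$ of the clouds $\widehat X_\ell$ satisfy $\mathrm W_\infty(\widehat X_\ell,X)\le\varepsilon/3$. Call these clouds good.

Any two good clouds are within $2\varepsilon/3$ of each other, so the decoder has a cloud to return. The returned cloud is within $2\varepsilon/3$ of more than half of the $\widehat X_\ell$, and hence of a good one. It is therefore within $\varepsilon$ of $X$. The operation count follows from Section 4.2 and $L\ge d$. ∎

### D.3 Proof of Theorem 5

Work on the event of Lemma 11. Since $\delta^{-2}\le p^{-C}$, the condition on $\varepsilon$ implies (10) with $r_*=\varepsilon$. The algorithm stops with $r\le\varepsilon$, so Proposition 18 gives the claims about $V$. The operation count is that of Section 4.2. ∎

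### D.4 Proof of Corollary 6

Take $\lambda=\varepsilon/12$, $p=\lambda/n$, $M=48n/\lambda^2$ and $r_*=\varepsilon/(4M)$. The hypotheses imply (10) and the sample size condition of Lemma 11. Run Algorithm 1, and let $\hat\mu$ be the empirical law of the rounded records.

By (7), the empirical law of $x_J$ is within $\delta/2$ of $\mu$ in total variation, and hence within $\delta$ in $\mathrm W_1$. The records for which $x_J$ is not heavy have frequency at most $np+\delta$. Proposition 18 gives $\|\hat v-x_J\|\le3$ for every record. By Lemma 19,

$$
\mathrm W_1(\mu,\hat\mu)\le\delta+\widehat{\mathbb E}\|\hat v-x_J\|\le\delta+Mr_*+3(\lambda+np+\delta)=\tfrac34\varepsilon+4\delta\le\varepsilon. \qquad ∎
$$

## E LOWER BOUND

We prove Proposition 7 by constructing two mixtures with distant supports and nearly identical observations.

**Construction.** Let $k=2\log_2n$. A Hamming ball of radius $k/10$ in $\mathbb F_2^k$ has at most $2^{0.47k}$ points. For a uniformly random linear map $\mathbb F_2^{k/2}\to\mathbb F_2^k$, the expected number of nonzero inputs whose image has weight at most $k/10$ is thus below $2^{k/2}\,2^{-0.53k}<1$. Hence there is a linear code $\mathcal D$ of dimension $k/2$ whose nonzero words all have weight greater than $k/10$.

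View the words of $\mathcal D$ as subsets $I\subset[k]$, and write $s^I=\prod_{i\in I}s_i$ for $s\in\{\pm1\}^k$. The subgroup

$$
\mathcal C=\{s\in\{\pm1\}^k:\ s^I=1\text{ for all }I\in\mathcal D\}
$$

has $2^{k/2}=n$ elements. The Hamming balls of radius $k/10$ around them cover at most $2^{0.97k}$ points. Some coset $\mathcal C'$ of $\mathcal C$ is therefore at Hamming distance greater than $k/10$ from $\mathcal C$.

Let $t=4\varepsilon/\sqrt k$, and take the uniform mixtures on $t\mathcal C$ and $t\mathcal C'$, viewed in $\mathbb R^d$. Their components have norm $4\varepsilon\le\sigma$. Their supports are more than $2t\sqrt{k/10}>2\varepsilon$ apart.

**Distance between the observations.** Relative to the uniform law on $\{\pm1\}^k$, the uniform law on either coset has density $1+\sum_{I\in\mathcal D\setminus\{\emptyset\}}\pm s^I$, with signs depending on the coset. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Given $w=(w^{(1)},\dots,w^{(d)})$, the density of $y$ is then $f_\emptyset+\sum_{I\in\mathcal D\setminus\{\emptyset\}}\pm f_I$, where

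$$
f_I(y)=2^{-k}\sum_{s\in\{\pm1\}^k}s^I\,\varphi_\sigma\Big(y-t\sum_{i\le k}s_iw^{(i)}\Big).
$$

For $i\in I$, averaging over $s_i$ applies the operator $f\mapsto\frac12\big(f(\cdot-a)-f(\cdot+a)\big)$ with $a=tw^{(i)}$. This operator commutes with differentiation, and its output has $L^1$ norm at most $|a|\,\|f'\|_{L^1}$. For $i\notin I$, averaging does not increase the $L^1$ norm.

The $q$-th Hermite polynomial has Gaussian second moment $q!$, so $\|\varphi_\sigma^{(q)}\|_{L^1}\le\sigma^{-q}\sqrt{q!}$. For $q=|I|>k/10$, we obtain

$$
\mathbb E_w\|f_I\|_{L^1}\le(t/\sigma)^q\sqrt{q!}\le(t\sqrt k/\sigma)^q\le(4\varepsilon/\sigma)^{k/10}.
$$

The total variation distance between the two laws of one record is thus at most

$$
n\,(4\varepsilon/\sigma)^{k/10}=n^{1-\frac15\log_2(\sigma/(4\varepsilon))}.
$$

**Conclusion.** The $\varepsilon$-neighborhoods of the two supports are disjoint. An estimator as in the statement lands in the first with probability at least $2/3$ under the first mixture, and at most $1/3$ under the second. The two laws of $L$ records must therefore be at total variation distance at least $1/3$. This distance is at most $L$ times the distance for one record, which gives the stated bound. ∎
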